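# A Nyquist Theorem for Continuous-Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time reinforcement learning works from states sampled with some period $h$. Its error bounds for nonlinear systems, such as the quadrature bounds for integral reinforcement learning, vanish only as $h\to0$. We show that for control-affine systems, sampling at a fixed and explicit rate loses no information. Let $\dot x=f(x)+g(x)u$, with $f$ and $g$ unknown and merely $C^1$, have a controllable linearization with oscillation frequencies $\omega_1\ge\omega_2\ge\cdots$. Suppose that

$$\frac{2\pi}{h}>2\omega_1+\omega_3+\omega_5+\cdots .$$

Then, among systems whose linearization lies in the Nyquist band, the transitions under arbitrarily small held inputs determine $f$ and $g$ at every state those inputs can steer to the equilibrium. They therefore determine the Hamilton–Jacobi–Bellman equation there. The rate is sharp: Hankel determinants produce nonlinear aliases at equality. We also prove that every smooth strongly accessible system has a finite lossless rate on compact sets. Finally, for $C^s$ systems at fixed $h$, finitely many measurements of precision $\delta$ recover the dynamics with error $O(\delta^{s/(s+1)})$, and this exponent is optimal. Under standard regularity of the value function, the same bound holds for the excess cost of the learned controller.

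## 1 Introduction

Continuous-time reinforcement learning (CTRL) seeks optimal controllers for differential equations, but its data come from sensors that report at discrete instants. Integral reinforcement learning (IntRL) [1] connects the two through the identity

$$V^u(x(t))=\int_t^{t+\Delta T}l(x,u)\,\mathrm ds+V^u(x(t+\Delta T)),$$

where $l$ is the utility function and $V^u$ is the value of the policy $u$. The integral must be approximated from $N$ samples. Cao and Pan [2] showed that this quadrature error passes through policy iteration into the learned controller. They bounded the resulting value error by $O(N^{-2})$ for the trapezoidal rule, and by $O(N^{-b})$ for Bayesian quadrature with a Matérn kernel of smoothness $b$. In terms of the sampling period $h=\Delta T/(N-1)$, these bounds are $O(h^2)$ and $O(h^b)$.

Later work, which also covers diffusions, gives schemes of any fixed order [3, 4, 5] and finite-sample guarantees [6]. Exact recovery is known for the undiscounted linear-quadratic regulator [5]. For nonlinear dynamics, all these guarantees keep a term that vanishes only as $h\to0$. Recovering the dynamics instead is described as ill-posed, because different differential equations can generate the same samples [5, 6]. Since $h$ is usually fixed by hardware, the underlying question is this: **does the error belong to the computational method, or has sampling already destroyed the information?**

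For linear systems the answer is classical. Sampling faster than twice the highest frequency preserves controllability [7], and the matrix logarithm recovers the model [8]. For autonomous nonlinear systems, Zeng et al. [9] prove a sampling theorem that assumes a Koopman-invariant space on which the generator is bounded. Near a sink, uniqueness theorems of Sternberg type need nonresonance and smoothness above the spectral spread [10]. In one dimension, a vector field can be recovered from Julia's equation [11]. Without such structure, uniqueness can fail at every $h$ (Example 3). We know of no earlier uniqueness theorem for nonparametric control systems at a fixed sampling period.

This paper shows that the control input supplies the missing structure. Our contributions are as follows. **(1)** We prove that sampled transitions determine a $C^1$ control-affine system once the sampling rate exceeds $2\omega_1+\omega_3+\omega_5+\cdots$. **(2)** We show that this rate is sharp, so no fixed multiple of the linear Nyquist rate suffices in all dimensions. We also obtain a finite lossless rate under a Lie rank condition alone. **(3)** We find the optimal stability exponent for inexact measurements, and deduce that the learned controller approaches optimality while $h$ stays fixed.

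Section 2 formulates the problem, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Problem Formulation

A *system* is a pair $F=(f,g)$ of $C^1$ maps $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$, with dynamics

$$\dot x=F_u(x):=f(x)+g(x)u .$$

We assume that $F_u$ is complete for each constant $u$. Except in Theorem 3, we also assume $f(0)=0$. For any pair of maps of this shape, write $|F(x)|=|f(x)|+|g(x)|$ and $\|F\|_K=\sup_{x\in K}|F(x)|$. A prime denotes the Jacobian in $x$.

The cost is $J(x_0,u)=\int_0^\infty l(x,u)\,\mathrm dt$, where $l(x,u)=q(x)+u^\top Ru$ with $q$ and $R$ positive definite. The Hamilton–Jacobi–Bellman (HJB) equation and its controller are

$$\nabla V^\top f-\tfrac14\nabla V^\top gR^{-1}g^\top\nabla V+q=0,\qquad u=-\tfrac12R^{-1}g^\top\nabla V. \tag{1}$$

**Data.** Let $\phi_u^t$ be the flow of $F_u$. The learner knows $l$ and observes the transitions

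$$\Phi_u(x):=\phi_u^h(x),\qquad (x,u)\in\Omega\times U .$$

Here $\Omega$ is an open neighborhood of the origin, and $U$ is an open ball about $0$ of arbitrarily small radius. Inputs are held constant between samples, and nothing is observed in between. The sampling rate is $\omega_s=2\pi/h$.

Let $\mathcal O$ be the set of states that finitely many transitions with inputs in $U$ steer to the origin, with all sampled states in $\Omega$.

**Frequencies.** Put $A=f'(0)$ and $B=g(0)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. List their positive imaginary parts, with multiplicity, as $\omega_1\ge\dots\ge\omega_\nu$, and set $\omega_k=0$ for $k>\nu$. Define

$$\omega_*:=2\omega_1+\omega_3+\omega_5+\cdots .$$

A system is *in band* if $|\operatorname{Im}\lambda_j|<\omega_s/2$ for all $j$. This restricts only its linearization. Some such restriction is needed even for linear systems, to select a branch of the logarithm.

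The period $h$ is *resonant* if

$$\sum_a\alpha_a\lambda_a-\lambda_j\in \mathrm i\,\omega_s(\mathbb Z\setminus\{0\})$$

for some $j$ and some integers $\alpha_a\ge0$ with $\sum_a\alpha_a\le n+m$. A bounded interval contains only finitely many resonant periods.

We address two questions. **(1)** For which $h$ do the transitions determine $F$, and with it the control problem (1)? **(2)** How accurately can they be recovered from finitely many inexact transitions?

## 3 Theoretical Analysis

### 3.1 Exact Recovery at a Fixed Sampling Period

Differentiating $\phi_u^t\circ\Phi_u=\Phi_u\circ\phi_u^t$ at $t=0$ gives Julia's equation,

$$F_u(\Phi_u(x))=\Phi_u'(x)F_u(x). \tag{2}$$

In IntRL the input matrix $g$ is known. Applying (2) along a controlled path then gives an explicit answer.

**Proposition 1 (Drift Without Quadrature).** *Let $h$ be arbitrary, and let $x_{k+1}=\Phi_{u_k}(x_k)$ be a finite path ending at the origin. Starting from $f(0)=0$, the drift along the path is given by the backward recursion*

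$$f(x_k)=\Phi_{u_k}'(x_k)^{-1}\big[f(x_{k+1})+g(x_{k+1})u_k\big]-g(x_k)u_k .$$

This is (2) solved for $f(x_k)$. When $g$ is also unknown, each change of input brings in a new unknown and the recursion does not close. Our main result treats this case.

**Theorem 1 (Sampling Theorem for Control-Affine Systems).** *Let $(A,B)$ be controllable, and let $\tilde F$ be a system with the same transitions as $F$ on $\Omega\times U$. Suppose that one of the following holds:*

*(i) $\omega_s>\omega_*$ and $\tilde F$ is in band;*

*(ii) $h$ is not resonant and $\tilde f'(0)=A$.*

*Then $\mathcal O$ is an open neighborhood of the origin, and $\tilde f=f$ and $\tilde g=g$ on $\mathcal O$.*

The proof is in Appendix B. By (2), the difference of the two systems is transported by the sampled dynamics. Controllability turns this into compactness. Magnifying a nonzero difference at the origin therefore produces a nonzero infinitesimal alias of the linear system $(A,B)$. Affine dependence on $u$ forces this alias to be a polynomial, and a degree bound shows that it cannot oscillate fast enough to hide between samples.

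If $\nu\le2$, and hence whenever $n\le5$, then $\omega_*$ is the classical Nyquist rate $2\omega_1$. If $A$ has real spectrum, every period is allowed. Under Theorem 1 the data determine (1) on $\mathcal O$, as well as every policy evaluation equation $\nabla V^\top(f+gu)=-l$. No quadrature error needs to enter policy iteration.

As in IntRL, one may run a known $C^1$ admissible policy $u^{(0)}$ continuously and add the held input as a probe. Theorem 1 then applies to $(f+gu^{(0)},g)$, with the closed-loop frequencies. In that case $\mathcal O$ contains every state whose trajectory under $u^{(0)}$ stays in $\Omega$ and tends to the origin.

### 3.2 Sharpness and the Lie Rank Condition

**Theorem 2 (Nonlinear Aliasing at the Critical Rate).** *For every $h>0$ and integer $p\ge2$, there are distinct polynomial single-input systems $F^\varepsilon$, $\varepsilon\in\mathbb R$, on $\mathbb R^{4p}$ with identical transitions for all states and inputs. They share a controllable in-band linearization, for which*

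$$\omega_1=\dots=\omega_{2p},\qquad \omega_s=\omega_*=(p+1)\omega_1 .$$

*The system $F^0$ is linear. For $l=|x|^2+u^2$, its optimal value function solves the HJB equation of no other $F^\varepsilon$ near the origin.*

The proof is in Appendix C. Thus the inequality in Theorem 1(i) must be strict, and no nonzero coefficient in $\omega_*$ can be lowered. By Theorem 1(ii), aliases with a common controllable linearization occur only at resonant periods.

If we give up the explicit rate, we need neither an equilibrium nor a controllable linearization. Let $\mathfrak L_0$ be the Lie algebra generated by the fields $\operatorname{ad}_f^kg_i$, $k\ge0$, where the $g_i$ are the columns of $g$. Full rank of $\mathfrak L_0$ is the strong accessibility condition [12].

**Theorem 3 (Strongly Accessible Systems).** *Let $F$ be $C^\infty$, and let $\Omega$ be any connected open set on which $\mathfrak L_0$ has rank $n$. For every compact $K\subset\Omega$ and every $\Lambda>0$ there is $h_0>0$ with the following property. If $h<h_0$, and a system $\tilde F$ with $\|\tilde F\|_\Omega\le\Lambda$ has the same transitions as $F$ on $\Omega\times U$, then $\tilde F=F$ on $K$.*

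The proof is in Appendix D.

### 3.3 Convergence Rate for Finitely Many Inexact Samples

Fix an integer $s\ge2$ and $\Lambda>0$, and let $\Omega$ be bounded. Let $\mathcal M$ be the class of in-band systems such that $|g(0)|<\Lambda$ and every partial derivative of $f$ and $g$ of order $1,\dots,s$ has supremum norm less than $\Lambda$.

The learner measures $\Phi_u(x)$, with an arbitrary error of size at most $\delta$, at the $O(\delta^{-(n+m)/s})$ points of

$$(\Omega\times U)\cap\delta^{1/s}\mathbb Z^{n+m}.$$

A model $\hat F\in\mathcal M$ is *consistent* if its transitions are within $\delta$ of all these measurements. A true system in $\mathcal M$ is always consistent.

**Theorem 4 (Optimal Stability at a Fixed Period).** *Let $F\in\mathcal M$ have a controllable linearization, let $\omega_s>\omega_*$, and let $K\subset\mathcal O$ be compact. There are $C,c>0$ such that, for all small $\delta$:*

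*(i) Every consistent model satisfies $\|\hat F-F\|_K\le C\delta^{s/(s+1)}$.*

*(ii) If some $x_*\in K$ has $F_u(x_*)\ne0$ for all $u\in\overline U$, then there is $\tilde F\in\mathcal M$ whose transitions are within $\delta$ of those of $F$ on all of $\Omega\times U$, while $\|\tilde F-F\|_K\ge c\,\delta^{s/(s+1)}$.*

The proof is in Appendix E. By (ii), no estimator can improve the exponent, however many transitions it measures. To pass to control performance, we assume that the HJB equations have classical solutions, as is customary in IntRL.

**Assumption 1 (Regular Value Functions).** *The compact set $K\subset\mathcal O$ has the origin in its interior. The HJB equations of $F$ and $\hat F$ have $C^2$ solutions $V^*$ and $\hat V$ near $K$. For constants $a,b>0$ independent of $\hat F$ and $\delta$, and for $V\in\{V^*,\hat V\}$,*

$$q(x)\ge a|x|^2,\qquad a|x|^2\le V(x)\le b|x|^2,\qquad|\nabla V(x)|\le b|x|\qquad\text{on }K .$$

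**Corollary 1 (No Error Floor).** *Under the hypotheses of Theorem 4 and Assumption 1, let $\hat F$ be consistent and put $\hat u=-\frac12R^{-1}\hat g^\top\nabla\hat V$. Let $x\in K$ satisfy $V(x)<\min_{\partial K}V$ for both $V=V^*$ and $V=\hat V$. For small $\delta$, the controller $\hat u$ drives the true system from $x$ to the origin exponentially fast, and*

$$|\hat V(x)-V^*(x)|\le C\delta^{s/(s+1)}|x|,\qquad 0\le J(x,\hat u)-V^*(x)\le C\delta^{s/(s+1)}|x| .$$

The proof is in Appendix F. The period $h$ is fixed throughout. If the sensor noise is independent, centered and sub-Gaussian, averaging $O(\delta^{-2}\log(1/\delta))$ repetitions of each measurement gives precision $\delta$ with high probability. The excess cost then decays polynomially in the amount of data.

## 4 Examples

**Example 1 (Third-Order System).** The linear benchmark in [2] is controllable, with characteristic polynomial $\lambda^3+0.7\lambda^2+0.5\lambda+0.1$. It has one oscillatory mode, with $\omega_1\approx0.581$. Theorem 1(i) applies to every $C^1$ system with this linearization, for every period $h\le5.4$.

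**Example 2 (Nonlinear System).** The nonlinear benchmark in [1, 2] is

$$\dot x_1=-x_1+x_2,\qquad\dot x_2=-\tfrac12(x_1+x_2)+\tfrac12x_2\sin^2x_1+u\sin x_1 .$$

Here $B=0$, so Theorem 1 does not apply. However, $g$ and $[f,g]$ are independent where $\sin x_1\ne0$. On the line $x_1=0$ we have $[f,g]=(0,x_2)$, and the first component of $[f,[f,g]]$ is $-2x_2$. Theorem 3 therefore applies on the punctured disc $0<|x|<\pi$.

**Example 3 (The Role of the Hypotheses).** Fix any $h$ and $\kappa>1$. Put $\alpha(y)=|y|^\kappa\sin(\omega_s\log|y|)$ and $\alpha(0)=0$. This function is $C^s$ for every integer $s<\kappa$, and

$$\int_0^he^{\kappa t}\alpha(e^{-t}y)\,\mathrm dt=0 .$$

By variation of constants, the parameter $\varepsilon$ is invisible in each of the following cases.

- *Stabilizability does not suffice.* Take $\dot x_1=-x_1$ and $\dot x_2=-\kappa x_2+u+\varepsilon\alpha(x_1)$.
- *Affine dependence on the input is needed.* Take $\dot x_1=-(x_1+u)$ and $\dot x_2=-\kappa(x_2+u)+\varepsilon\alpha(x_1+u)$. The linearization is controllable.
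- *Exploration is needed.* Take $\dot x_1=-x_1+u$ and $\dot x_2=-\kappa x_2+u+\varepsilon\alpha(x_1)$, observed only under the admissible policy $u=0$. By Theorem 1, arbitrarily small probing inputs reveal $\varepsilon$.

## 5 Conclusion and Discussion

For a control-affine system with controllable linearization, sampled faster than $\omega_*$, the impact of computation on control identified in [2] can be removed without a faster sensor. Exploration is what makes this possible.

The results have limits. They concern deterministic systems whose full state is observed from chosen initial conditions. The stability constants come from compactness and are not explicit. When $g$ is unknown, we give no efficient algorithm for finding a consistent model. Finally, the exponent $s/(s+1)$ is proved optimal for the dynamics only, and the excess cost may decay faster.

# Appendix

## A Preliminary Identities

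Put $T=e^{hA}$, $S=\int_0^he^{tA}\,\mathrm dt$ and $\Gamma=SB$. The Jacobians of $\Phi$ in $x$ and $u$ at $(0,0)$ are $T$ and $\Gamma$. Closed balls about the origin are written $\mathbb B_r$. Both cases of Theorem 1 satisfy the following condition.

**(H)** The pair $(A,B)$ is controllable, and either $\omega_s>\omega_*$ or $h$ is not resonant.

The linear part of the next lemma is classical [7].

**Lemma 1 (Sampled Controllability).** *Under (H), $S$ is invertible, $(T,\Gamma)$ is controllable, and $\mathcal O$ is an open neighborhood of $0$.*

*Proof.* No eigenvalue of $A$, and no difference of two eigenvalues, lies in $\mathrm i\omega_s(\mathbb Z\setminus\{0\})$. Hence $S$ is invertible, and by Hermite interpolation $A$ is a polynomial in $T$. The columns of the matrices $T^k\Gamma=ST^kB$ therefore span $\mathbb R^n$.

By the implicit function theorem, every state near $0$ can be steered to $0$ in $n$ steps with small inputs. Inputs that steer a point of $\mathcal O$ to $0$ steer all nearby states into this neighborhood. Thus $\mathcal O$ is open. ∎

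For two systems $F$ and $\tilde F$, define

$$D=\tilde F-F,\qquad E_u=\tilde\Phi_u-\Phi_u,\qquad \mathcal R_u(x)=D_u(\Phi_u(x))-\Phi_u'(x)D_u(x). \tag{3}$$

Applying (2) to both systems gives

$$\mathcal R_u(x)=\tilde F_u(\Phi_u(x))-\tilde F_u(\tilde\Phi_u(x))+E_u'(x)\tilde F_u(x). \tag{4}$$

In particular, $\mathcal R=0$ on any open set where $E=0$.

Since $D_u$ is affine in $u$, its values at affinely independent inputs $u_0,\dots,u_m$ determine $D$. So (3) gives

$$|D(x)|\le C(u_0,\dots,u_m)\max_i|\Phi_{u_i}'(x)^{-1}|\,\Big(|D(\Phi_{u_i}(x))|+|\mathcal R_{u_i}(x)|\Big). \tag{5}$$

Finally, $e(t)=\tilde\phi_u^t(x)-\phi_u^t(x)$ satisfies $e(0)=0$, $e(h)=E_u(x)$, and

$$\dot e=M(t)e+D_u(\tilde\phi_u^t(x)),\qquad M(t)=\int_0^1F_u'\big(\phi_u^t(x)+\theta e(t)\big)\,\mathrm d\theta. \tag{6}$$

## B Proof of Theorem 1

### B.1 A Degree Bound

Write $\partial_\zeta$ for the derivative in the direction $\zeta$. The next lemma is a differential form of Palatini's classical observation that the secant varieties of a nondegenerate irreducible variety gain at least two dimensions at each step until they fill the space.

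**Lemma 2 (Degree Bound).** *Let $\zeta:\mathbb R^k\to\mathbb C^d$ be real analytic, with values spanning $\mathbb C^d$. Let $Q\ne0$ be a homogeneous polynomial of degree $p$ on $\mathbb C^d$ such that $\partial_{\zeta(\theta)}^2Q=0$ for all $\theta$. Then $p\le\lceil d/2\rceil$.*

*Proof.* We use induction on $d$. The cases $d\le1$ and $p=0$ are immediate, so let $d\ge2$ and $p\ge1$.

Because the values of $\zeta$ span, $\partial_{\zeta(\theta)}Q\ne0$ for some $\theta$. Also, for some $\theta$ and $a$, the vectors $\zeta(\theta)$ and $\partial\zeta/\partial\theta_a(\theta)$ are linearly independent. Otherwise $\zeta$ divided by one of its nonzero coordinates would be locally constant, and by analyticity $\zeta$ would take values in a line. By analyticity each of these two conditions holds on a dense open set, so both hold at some $\theta_0$.

Put $Q_1=\partial_{\zeta(\theta_0)}Q\ne0$. The hypothesis and its derivative in $\theta_a$ show that $Q_1$ is constant along both independent vectors. Hence $Q_1$ descends to a quotient space of dimension $d-2$. There it satisfies the hypothesis with $\zeta$ replaced by its projection. By induction, $p-1\le\lceil(d-2)/2\rceil$. ∎

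### B.2 The Linearized Problem

Write $z=(x,u)$ and $\mathcal A=\begin{pmatrix}A&B\\0&0\end{pmatrix}$. Then $e^{t\mathcal A}$ is the flow of the linearized system with a held input.

**Proposition 2 (No Infinitesimal Aliases).** *Assume (H). Let $G:\mathbb R^{n+m}\to\mathbb R^n$ be continuous and affine in $u$, and suppose that*

$$\int_0^he^{-tA}G(e^{t\mathcal A}z)\,\mathrm dt=0\qquad\text{for all }z. \tag{7}$$

*Then $G=0$.*

*Proof.* **Step 1: $G$ is a polynomial.** Replacing $z$ by $e^{\tau\mathcal A}z$ shows that the integral in (7) also vanishes over $[\tau,\tau+h]$. Differentiating at $\tau=0$ gives $G(e^{h\mathcal A}z)=TG(z)$.

Put $\zeta(t,v)=e^{t\mathcal A}(0,v)$ for $v\in\mathbb R^m$. Since $G$ is affine along every line with direction $(0,v)$, it is affine along every line with direction

$$\zeta(kh,v)=\Big(\sum_{i<k}T^i\Gamma v,\;v\Big),\qquad k=0,1,2,\dots$$

By Lemma 1 these vectors span $\mathbb R^{n+m}$. In a basis chosen among them, $G$ is affine in each coordinate separately. Hence $G$ is a polynomial of degree at most $n+m$, and

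$$\partial_{\zeta(kh,v)}^2G=0\qquad\text{for all }k\ge0,\ v\in\mathbb R^m. \tag{8}$$

**Step 2: only resonant terms remain.** Complexify, and use Jordan coordinates for $\mathcal A$ and $A$. On polynomial maps of degree at most $n+m$, define the operator $\mathcal L$ by

$$(e^{t\mathcal L}G)(z)=e^{-tA}G(e^{t\mathcal A}z).$$

Its eigenvalues are $\mu=\sum_a\alpha_a\lambda_a-\lambda_j$ with $\sum_a\alpha_a\le n+m$. Equation (7) says that $G$ is in the kernel of $\int_0^he^{t\mathcal L}\,\mathrm dt$. The eigenvalues $\int_0^he^{t\mu}\,\mathrm dt$ of this operator vanish only for $\mu\in\mathrm i\omega_s(\mathbb Z\setminus\{0\})$. If $h$ is not resonant, it follows that $G=0$.

From now on let $\omega_s>\omega_*$, so that $\omega_s>2\omega_1$. The *weight* of a coordinate is the imaginary part of its eigenvalue. The weight of a monomial is the sum of the weights of its factors.

Group the monomial maps $z^\alpha e_j$ by the weight of $z^\alpha$ minus $\operatorname{Im}\lambda_j$. The span of each group is $\mathcal L$-invariant, and this difference is the imaginary part of every eigenvalue on it. So only groups whose difference lies in $\omega_s(\mathbb Z\setminus\{0\})$ occur in $G$.

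Fix a component $G_j$ and put $\gamma=\operatorname{Im}\lambda_j$. Then $G_j=P^++P^-$, where all weights in $P^+$ are at least $\gamma+\omega_s$ and all weights in $P^-$ are at most $\gamma-\omega_s$. Two derivatives change a weight by at most $2\omega_1<\omega_s$. Hence the second derivatives of $P^+$ and $P^-$ share no monomial, and each of $P^\pm$ satisfies (8).

**Step 3: the weights cannot be that large.** Suppose that $P^+\ne0$. Let $\beta_1<\dots<\beta_L$ be the distinct positive weights of coordinates, and put $\beta_0=0$. For $1\le i\le L$, let $W_i$ be the coordinate subspace of weights at least $\beta_i$, and let $\zeta_i$ be the projection of $\zeta$ onto $W_i$. Put $\zeta_0=\zeta$ and $P_0=P^+$.

Inductively, let $p_i$ be the least degree in the $W_i$-coordinates of a monomial of $P_{i-1}$. Let $P_i\ne0$ be the sum of the terms of that degree. The part of $\partial_{\zeta_{i-1}}^2P_{i-1}$ of $W_i$-degree $p_i-2$ is $\partial_{\zeta_i}^2P_i$. By induction,

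$$\partial_{\zeta_i(t,v)}^2P_i=0\qquad\text{for }t=0,h,2h,\dots \tag{9}$$

Fix $i\ge1$ and $v$. Each coefficient on the left of (9) has the form $\sum_\mu c_\mu(t)e^{\mu t}$, with polynomials $c_\mu$ and $0<\operatorname{Im}\mu\le2\omega_1$. The numbers $e^{\mu h}$ are therefore distinct, so the sequences $k\mapsto k^ae^{\mu hk}$ are linearly independent. It follows that (9) holds for all real $t$.

Freeze the coordinates outside $W_i$ at values for which $P_i$ is not identically zero. The values of $\zeta_i$ span $W_i$, so Lemma 2 gives

$$p_i\le\lceil\dim W_i/2\rceil=\#\{k\text{ odd}:\omega_k\ge\beta_i\}.$$

Any monomial of $P_L$ has $W_i$-degree exactly $p_i$ for every $i$. Its weight is thus at most

$$\sum_{i=1}^L(\beta_i-\beta_{i-1})p_i\le\omega_1+\omega_3+\omega_5+\cdots=\omega_*-\omega_1<\omega_s+\gamma .$$

This contradicts the definition of $P^+$, so $P^+=0$. The weights of the coordinates are symmetric about zero, so reversing their signs gives $P^-=0$. ∎

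### B.3 Stability Near the Linear System

Let $F^{\rm lin}=(Ax,B)$.

**Proposition 3 (Local Stability).** *Under (H) there is $\rho\ge1$ such that any two systems within $1/\rho$ of $F^{\rm lin}$ in $C^1(\mathbb B_\rho)$ satisfy*

$$\|D\|_{\mathbb B_1}\le\rho\sup_{|x|,|u|\le\rho}\big(|E_u(x)|+|\mathcal R_u(x)|\big).$$

*Proof.* Suppose that a pair $F^j,\tilde F^j$ violates the claim for $\rho=j$, for each $j=1,2,\dots$. Their flows, and the Jacobians of their flows, converge to those of $F^{\rm lin}$ locally uniformly in $(t,x,u)$. Put

$$d_j=\|D^j\|_{\mathbb B_1}>0,\qquad G^j=D^j/d_j .$$

Then $E^j/d_j$ and $\mathcal R^j/d_j$ tend to zero locally uniformly.

**Step 1: local boundedness.** Call $x$ *tame* if the sequence $G^j$ is uniformly bounded on a neighborhood of $x$. The origin is tame. If $Tx+\Gamma u$ is tame, then (5), with affinely independent inputs close to $u$, shows that $x$ is tame. The pair $(T,\Gamma)$ is controllable, so every point is tame.

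**Step 2: equicontinuity.** Fix $u$, and let $x^j$ and $y^j$ have a common limit. Let $\Psi^j(y,\mathbf v)$ be the state of $F^j$ after $n$ transitions from $y$ with inputs $\mathbf v=(v_0,\dots,v_{n-1})$. Put $\mathbf u=(u,\dots,u)$, and let $H$ be a right inverse of $[T^{n-1}\Gamma,\dots,\Gamma]$. The maps

$$w\mapsto\Psi^j(y^j,\mathbf u+Hw)-\Psi^j(x^j,\mathbf u)$$

converge to the identity uniformly on $\mathbb B_1$. By Brouwer's theorem they have zeros $w^j\to0$ for large $j$. Thus $x^j$ and $y^j$ are steered in $n$ steps to the same state by inputs that tend to $u$.

If $\xi^j$ is bounded and $v^j\to u$, then Step 1, affine dependence on the input, and (3) give

$$G^j_u(\Phi^j_{v^j}(\xi^j))=G^j_{v^j}(\Phi^j_{v^j}(\xi^j))+o(1)=TG^j_{v^j}(\xi^j)+o(1)=TG^j_u(\xi^j)+o(1).$$

Applying this $n$ times along both paths yields $T^n\big(G^j_u(x^j)-G^j_u(y^j)\big)\to0$. The matrix $T$ is invertible, and the argument applies to every subsequence. Hence the family $\{G_u^j\}$ is equicontinuous at every point.

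**Step 3: the limit.** Apply the Arzelà–Ascoli theorem for $m+1$ affinely independent inputs. A subsequence of $G^j$ converges locally uniformly to a continuous $G$, affine in $u$, with $\|G\|_{\mathbb B_1}=1$. Divide (6) by $d_j$. Since $M^j(t)\to A$ uniformly on $[0,h]$,

$$0=\lim_j\frac{E^j_u(x)}{d_j}=\int_0^he^{(h-t)A}G\big(e^{t\mathcal A}(x,u)\big)\,\mathrm dt .$$

Proposition 2 gives $G=0$, a contradiction. ∎

### B.4 Rescaling and Propagation

For $r>0$, put $F^{[r]}=(f(r\,\cdot)/r,\;g(r\,\cdot))$. This rescaling replaces each of $D,\Phi,E,\mathcal R$ by its value at $(rx,ru)$ divided by $r$.

Call $r$ a *linearizing scale* for $F,\tilde F$ if $\mathbb B_{r\rho}\times\mathbb B_{r\rho}\subset\mathcal O\times U$ and both $F^{[r]}$ and $\tilde F^{[r]}$ are within $1/\rho$ of $F^{\rm lin}$ in $C^1(\mathbb B_\rho)$.

**Proposition 4 (Stability on $\mathcal O$).** *Assume (H), and let $r$ be a linearizing scale. For every compact $K\subset\mathcal O$ there are a compact $Z\subset\mathcal O\times U$ and a constant $C$ such that*

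$$\|D\|_K\le C\sup_Z\big(|E|+|\mathcal R|\big). \tag{10}$$

*Given $r$, neither $Z$ nor $C$ depends on $\tilde F$.*

*Proof.* Call $x\in\mathcal O$ *good* if such an estimate holds on a neighborhood of $x$. Proposition 3, applied to the rescaled systems, shows that $0$ is good.

Suppose that $x\in\mathcal O$, $u\in U$, and $\Phi_u(x)$ is good. Then (5), with affinely independent inputs in $U$ close to $u$, shows that $x$ is good. This step uses only the transitions of $F$. Working backwards along a path to the origin, every point of $\mathcal O$ is good. A finite cover of $K$ gives (10). ∎

*Proof of Theorem 1.* On $\Omega\times U$ we have $E=0$, hence $\mathcal R=0$ by (4). Let $(\tilde A,\tilde B)$ be the linearization of $\tilde F$. Comparing Jacobians in $x$ at $(0,0)$ gives $e^{h\tilde A}=T$.

In case (i) both systems are in band, so $\tilde A=A$ by uniqueness of the principal logarithm. In case (ii) this equality is assumed. Comparing Jacobians in $u$ gives $S\tilde B=SB$, so $\tilde B=B$.

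Thus $F^{[r]}$ and $\tilde F^{[r]}$ both tend to $F^{\rm lin}$ in $C^1(\mathbb B_\rho)$ as $r\to0$. By Lemma 1, every small $r$ is a linearizing scale. Now (10) gives $D=0$ on $\mathcal O$. ∎

## C Proof of Theorem 2

Put $\omega=\omega_s/(p+1)$ and $\mu=-\mathrm i\omega-p^2$. For $0\le k\le2p-2$, put $\lambda_k=\mathrm i\omega-k-1$. On $\mathbb C^{2p}\cong\mathbb R^{4p}$, with a real input $u$, define $F^\varepsilon$ by

$$\dot x_k=\lambda_k(x_k+u),\qquad\dot y=\mu(y+u)+\varepsilon P(x,u),\qquad P(x,u)=\det\big[x_{a+b}+u\big]_{a,b=0}^{p-1}.$$

The input enters the determinant through a matrix of rank one, so $P$ is affine in $u$. The system is triangular and hence complete.

Since $P$ is homogeneous of degree $p\ge2$, the linearization does not depend on $\varepsilon$. Its $4p$ eigenvalues $\lambda_k,\bar\lambda_k,\mu,\bar\mu$ are distinct, because $p^2>2p-1$. Every mode has a nonzero input coefficient, so the linearization is controllable. It has $2p$ frequencies, all equal to $\omega$. Hence it is in band and $\omega_*=(p+1)\omega=\omega_s$.

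Under a held input, $x_k(t)+u=e^{\lambda_kt}(x_k(0)+u)$. Every permutation $\sigma$ of $\{0,\dots,p-1\}$ satisfies $\sum_a\lambda_{a+\sigma(a)}=\mathrm ip\omega-p^2$. Therefore

$$P(x(t),u)=e^{(\mathrm ip\omega-p^2)t}P(x(0),u).$$

The contribution of $\varepsilon$ to $y(h)$ is

$$\varepsilon\, e^{\mu h}P(x(0),u)\int_0^he^{\mathrm i(p+1)\omega t}\,\mathrm dt=0 .$$

So the transitions do not depend on $\varepsilon$. If $x_{p-1}=1$ and the other $x_k$ vanish, then $P=\pm(1+pu)$. Thus $\partial_uP\not\equiv0$, and the systems are distinct.

Let $V$ be the positive definite quadratic value function of $F^0$, and substitute it into (1) for $F^\varepsilon$. The terms linear in $\varepsilon$ have degree $p+1<2p$. The part of degree $2p$ is

$$-\tfrac14\varepsilon^2(\nabla_yV\cdot\partial_uP)^2,$$

where the dot is the real inner product on $\mathbb C$. For fixed $x$, the map $y\mapsto\nabla_yV$ is onto, while $\partial_uP$ does not depend on $y$. So this part is a nonzero polynomial when $\varepsilon\ne0$, and $V$ does not solve (1) on any open set. ∎

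## D Proof of Theorem 3

We follow the three steps of Proposition 3. Enlarge $K$ so that it has interior points. Suppose there are counterexamples $\tilde F^j$ with periods $h_j\to0$, and put $G^j=D^j/\|D^j\|_K$. Iterating (3) with $\mathcal R=0$ gives

$$G^j_u(\phi_u^t(x))=(\phi_u^t)'(x)\,G^j_u(x)\qquad(u\in U,\ t\in h_j\mathbb Z), \tag{11}$$

whenever the arc from $x$ to $\phi^t_u(x)$ lies in $\Omega$.

**Step 1: local boundedness.** Interior points of $K$ are tame. Suppose that $\phi_u^t(x)$ is tame for some $u\in U$ and real $t$, with the arc in $\Omega$. Round $t$ to $h_j\mathbb Z$ and use (11) for $m+1$ affinely independent inputs close to $u$. This shows that $x$ is tame.

The fields $F_u$, $u\in U$, generate a Lie algebra of full rank. By Chow's theorem, finitely many such arcs, run forwards or backwards, join any two points of $\Omega$. Hence every point of $\Omega$ is tame.

**Step 2: equicontinuity.** Fix $x\in\Omega$, a closed ball $\mathcal N\subset\Omega$ about $x$, an input $u\in U$, and a small $\eta>0$. Put $\psi_{t,v}=\phi_u^{-t}\circ\phi_v^t$. We claim that there are times with $|t_i|<\eta$ and inputs with $|\bar v_i-u|<\eta$ such that

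$$\mathbf v\mapsto\psi_{t_n,v_n}\circ\dots\circ\psi_{t_1,v_1}(x) \tag{12}$$

has rank $n$ at $\bar{\mathbf v}$. The argument is Krener's [13], applied to the vector fields of [14]:

$$X_{t,a}:=\frac{\partial\psi_{t,v}}{\partial v^a}\Big|_{v=u}=\int_0^t(\phi_u^\tau)^*g_a\,\mathrm d\tau .$$

Suppose that a composition of $k<n$ factors has rank at least $k$ somewhere. Then a small $k$-dimensional slice of its parameters is embedded onto a manifold $\Sigma\subset\Omega$. For $k=0$, take $\Sigma=\{x\}$.

If all $X_{t,a}$ with $|t|<\eta$ were tangent to $\Sigma$, then their $t$-derivatives at $0$, namely the fields $\operatorname{ad}_{F_u}^ig_a$, would be tangent too, as would all their brackets. These fields generate $\mathfrak L_0$, since $\mathfrak L_0$ is the ideal generated by the $g_a$ and is unchanged when $f$ is replaced by $F_u$. This contradicts the rank condition.

So some $X_{t,a}$ is not tangent to $\Sigma$ at some point. Appending the factor $\psi_{t,v}$, which is the identity at $v=u$, gives rank at least $k+1$. The claim follows by induction.

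Now let $x^j,y^j\to x$, and round the times in (12) to $h_j\mathbb Z$. The implicit function theorem gives $\mathbf v^j\to\bar{\mathbf v}$ such that the composition takes $y^j$ with inputs $\mathbf v^j$, and $x^j$ with inputs $\bar{\mathbf v}$, to the same point.

For small $\eta$, all inputs lie in $U$ and all arcs lie in $\mathcal N$. By (11) and Step 1, each factor changes the value of $G^j_u$ by at most $C\eta$, with $C$ independent of $j$ and $\eta$. Hence

$$\limsup_j|G^j_u(x^j)-G^j_u(y^j)|\le2nC\eta .$$

Letting $\eta\to0$ proves equicontinuity.

**Step 3: the limit.** A subsequence converges locally uniformly on $\Omega$ to some $G$ with $\|G\|_K=1$. Fix $(x,u)\in\Omega\times U$. The bound on $\tilde F^j$ keeps its trajectory $\tilde x^j(t)$ within $O(h_j)$ of $x$ for $0\le t\le h_j$. So (6) gives

$$0=\frac1{h_j}\int_0^{h_j}\big(I+O(h_j)\big)\,G^j_u(\tilde x^j(t))\,\mathrm dt\;\longrightarrow\;G_u(x).$$

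Thus $G=0$, a contradiction. ∎

## E Proof of Theorem 4

**Part (i).** Take $\tilde F=\hat F$ in Appendix A. All constants below are independent of $\hat F$ and $\delta$.

The transition maps of the class $\mathcal M$ are uniformly bounded in $C^s$ on bounded sets of $(x,u)$, and $|E|\le2\delta$ on the grid. Let $z$ lie in a fixed compact subset of $\Omega\times U$. For small $\delta$, there is a cubical block of $s^{n+m}$ grid points within $O(\delta^{1/s})$ of $z$.

On this block, the Taylor polynomial of $E$ at $z$ of degree $s-1$ is $O(\delta)$. A polynomial of this degree is determined by its values on the block. Rescaling the block to unit size gives

$$|E(z)|\le C\delta,\qquad|\nabla_{x,u}E(z)|\le C\delta^{1-1/s}. \tag{13}$$

Apply (13) at $z=0$. By continuity of the principal logarithm at $T$ and invertibility of $S$, the linearization $(\hat A,\hat B)$ tends to $(A,B)$ as $\delta\to0$, uniformly over consistent models. Each rescaled member of $\mathcal M$ is within $O(r)$ of its own linearization in $C^1(\mathbb B_\rho)$. So one fixed $r$ is a linearizing scale for all consistent models once $\delta$ is small.

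Equations (4), (10) and (13) now give a preliminary bound: for every compact $K'\subset\mathcal O$,

$$\|D\|_{K'}\le C(K')\,\delta^{1-1/s}. \tag{14}$$

To improve it, let $Z$ be the set in (10) for $K$, and let $(x,u)\in Z$. Put $x(t)=\phi_u^t(x)$ and $Y(t)=(\phi_u^t)'(x)$. For some $t_0>0$, the points $(x(t),u)$ with $|t|\le t_0$ lie in a fixed compact subset of $\mathcal O\times U$. By (3),

$$\mathcal R_u(x(t))=D_u(x(t+h))-Y(t+h)Y(t)^{-1}D_u(x(t)).$$

Since $\dot Y=F_u'(x(t))Y$, this function of $t$ is uniformly bounded in $C^s[-t_0,t_0]$.

On the other hand, write $\hat F_u=F_u+D_u$ in the last term of (4), and use (13) and (14). Since $s\ge2$,

$$\mathcal R_u(x(t))=\frac{\mathrm d}{\mathrm dt}E_u(x(t))+O(\delta+\delta^{2-2/s})=\frac{\mathrm d}{\mathrm dt}E_u(x(t))+O(\delta).$$

Choose $\chi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,s-1$. For $0<\tau\le\min(t_0,1)$, Taylor's theorem and one integration by parts give

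$$|\mathcal R_u(x)|\le\Big|\int\chi(t)\,\mathcal R_u(x(\tau t))\,\mathrm dt\Big|+C\tau^s\le C\Big(\frac\delta\tau+\tau^s\Big).$$

Taking $\tau=\delta^{1/(s+1)}$ and applying (10) proves (i).

**Part (ii).** The compact convex set $\{F_u(x_*):u\in\overline U\}$ does not contain $0$. So there are a unit vector $\xi$, a constant $c_0>0$, and a closed ball $\mathcal N$ about $x_*$ such that $\xi\cdot F_u\ge2c_0$ on $\mathcal N$ for all $u\in\overline U$. Since $f(0)=0$, the origin is not in $\mathcal N$.

Take a smooth cutoff $\chi$ supported in $\mathcal N$ with $\chi(x_*)=1$. For $0<\tau\le1$, set $\tilde g=g$ and

$$\tilde f(x)=f(x)+c_1\tau^s\chi(x)\cos\!\Big(\frac{\xi\cdot(x-x_*)}\tau\Big)\,\xi .$$

For a small $c_1>0$ independent of $\tau$, we have $\tilde F\in\mathcal M$ and $\xi\cdot\tilde F_u\ge c_0$ on $\mathcal N$. Define

$$w(x)=c_1\tau^{s+1}\,\frac{\chi(x)}{\xi\cdot\tilde F_u(x)}\,\sin\!\Big(\frac{\xi\cdot(x-x_*)}\tau\Big)\,\xi ,$$

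extended by zero outside $\mathcal N$. Along any trajectory $\tilde x$ of $\tilde F_u$,

$$\frac{\mathrm d}{\mathrm dt}w(\tilde x)=D_u(\tilde x)+O(\tau^{s+1}).$$

Hence $\int_0^tD_u(\tilde x)=O(\tau^{s+1})$ for $0\le t\le h$. The integral form of (6) and Gronwall's inequality give $|E|\le C\tau^{s+1}$ on $\Omega\times U$. Since $|D(x_*)|=c_1\tau^s$, choosing $\tau$ with $C\tau^{s+1}=\delta$ proves (ii). ∎

## F Proof of Corollary 1

Put $\epsilon=\|\hat F-F\|_K$. For $x\in K$, the quantity $|\hat f(x)-f(x)|$ is at most $\epsilon$, and also at most $|\hat A-A||x|+C|x|^2$. Therefore

$$|D_u(x)|\le\eta\,(|x|+|u|),\qquad\eta=|\hat A-A|+C\sqrt\epsilon ,$$

and $\eta\to0$ as $\delta\to0$ by Appendix E.

Run the true system with the controller $\hat u$. While the state is in $K$, the HJB equation of $\hat F$ gives

$$\frac{\mathrm d}{\mathrm dt}\hat V=-l(x,\hat u)-\nabla\hat V^\top D_{\hat u}(x). \tag{15}$$

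For small $\delta$, Assumption 1 bounds the last term by $l/2$ in absolute value. Hence $\frac{\mathrm d}{\mathrm dt}\hat V\le-\frac a{2b}\hat V$. The trajectory cannot reach $\partial K$, and $|x(t)|\le Ce^{-ct}|x|$.

The controller $\hat u$ is uniformly bounded on $K$, so the last term of (15) is also at most $C\epsilon|x(t)|$ in absolute value. Integrating (15) gives $J(x,\hat u)\le\hat V(x)+C\epsilon|x|$.

Along the same trajectory, the HJB equation of $F$ gives $\frac{\mathrm d}{\mathrm dt}V^*\ge-l$. Thus

$$V^*(x)\le J(x,\hat u)\le\hat V(x)+C\epsilon|x| .$$

Exchanging the roles of $F$ and $\hat F$ gives $\hat V(x)\le V^*(x)+C\epsilon|x|$. Both claims now follow from Theorem 4(i). ∎
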